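\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bF}{\overline{\mathcal{F}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Effective Dimension of Data Augmentation:\\ Sharp Generalization Bounds for Neural Networks}
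\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many training examples does data augmentation save a neural network? Sharp answers are known for linear and kernel methods. For networks with trained features, the general bounds show little more than that augmentation does no harm. We give an answer in terms of one geometric parameter. For a distribution $\nu$ over linear transformations $A$ of $\R^d$, define the \emph{augmentation dimension} $d_\nu=\sup_{\|M\|_\Fr\le1}(\E|\ip{M}{A}|)^2$. We prove that $d_\nu$ replaces the input dimension $d$ in the generalization gap of norm-bounded fully connected networks. This holds for every $\nu$, every training algorithm and every dependence of the labels on the inputs. The transformations need not form a group, and the data need not be invariant. For every isoperimetric input distribution, $(1+d_\nu)\,\mathrm{polylog}(d)$ examples bring the gap of the augmented risk below any fixed constant, at fixed depth and arbitrary width. For Gaussian mixtures the dimension-dependent term has the rate $\sqrt{d_\nu/m}$, up to logarithms. For translations of images, $d_\nu$ is the number of channels. We prove matching lower bounds, including a minimax bound against all learners for compact groups. Finally, we use locally decodable codes to show that bounded second moments alone do not give these gains.
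\end{abstract}

\section{Introduction}

The label of an image usually survives a translation, and the label of a graph survives a relabeling of its nodes. Data augmentation exploits this by training an ordinary model on transformed copies of each example. It needs no special architecture and often reduces overfitting substantially. The copies are strongly dependent, however, so it is unclear how much they are worth.

Bouyahia, LeBlanc and Marchand \cite{BLM} ask how the geometry of the transformations controls generalization. They bound the gap by a distribution-shift term and two mutual information terms. The benefit of augmentation enters through the information that the model retains about its training set. They argue that averaging over orbits reduces this information, but do not quantify the reduction in terms of the geometry. Other general analyses of neural networks reach a similar point: the complexity bound does not increase under averaging \cite{CDL,Lyle,YZ}. Such statements do not tell us whether a network that needs $d$ examples without augmentation needs $d/2$ or $\log d$ with it.

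\textbf{Contributions.} We identify the relevant parameter, the augmentation dimension $d_\nu$, and compute it for pixel rearrangements and for compact groups (Proposition~\ref{prop:dim}). We then prove the following.
\begin{itemize}
\item For every isoperimetric input distribution, the number of examples needed for a small gap is governed by $d_\nu$ instead of $d$ (Theorem~\ref{th:iso}).
\item For Gaussian inputs, training the first layer costs $\sqrt{d_\nu/m}$, up to logarithms (Theorem~\ref{th:gauss}). Both theorems extend to mixtures and to ReLU networks of unlimited width (Corollary~\ref{cor:wide}). With only $n$ sampled transformations, the dimension becomes $d_\nu+d/n$ (Corollary~\ref{cor:finite}).
\item The rate $\sqrt{d_\nu/m}$ is attained for every distribution over orthogonal transformations. For compact groups with $d_\nu$ above an absolute constant, no learner of any architecture improves on it (Theorem~\ref{th:lower}).
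\item If isoperimetry is weakened to a bound on second moments, both upper bounds fail, and almost all of the dependence on $d$ returns (Theorem~\ref{th:codes}).
\end{itemize}
For example, a single unit can overfit $d-1$ Gaussian images with $d$ pixels. With translation augmentation, no norm-bounded network of fixed depth can overfit $\mathrm{polylog}(d)$ of them, however wide it is.

\section{Related work}

\textbf{Linear and kernel methods.} Mei, Misiakiewicz and Montanari \cite{MMM} prove that invariance saves kernel and random feature methods a factor $d^\alpha$, for a class of groups with degeneracy $\alpha\le1$. Gains for kernels in fixed dimension are computed in \cite{BVB,TJ}, and random feature regression with general augmentations is analyzed in \cite{MDH}. Tahmasebi, Weber and Jegelka \cite{TWJ} determine how many sampled transformations a projection estimator needs. Corollary~\ref{cor:finite} is an analogue of their result for networks. In all of these works the features are fixed.

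\textbf{Nonlinear models.} Chen, Dobriban and Lee \cite{CDL} show that orbit averaging does not increase Rademacher complexity. They also compute asymptotic gains for underparametrized two-layer networks under circular shifts, mostly with quadratic activations. Yang and Zhu \cite{YZ} bound the Rademacher complexity of group-averaged shallow networks by the usual non-invariant bound, and suggest that distributional assumptions might give a reduction. We obtain such a reduction under Euclidean weight constraints. Other results concern invariant or equivariant architectures \cite{Sok,BCC}, or describe distribution-free learnability through combinatorial dimensions \cite{SMB}.

\textbf{Information-theoretic bounds.} The bounds of \cite{BLM} build on \cite{XR,BZV}. Our proofs count the information in the first layer one scale at a time, in the spirit of chained mutual information \cite{AAV}.

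\textbf{Concentration and codes.} The closest technical result is due to Cherapanamjeri and Nelson \cite{CN}. They show that averages of a Lipschitz function over $\mathrm{polylog}(d)$ Gaussian randomized Hadamard transforms converge uniformly. In our terms, this concerns one unit, standard Gaussian inputs and one group of diagonal sign matrices. We borrow their ideas of removing one scale at a time and of controlling all translates of the test function. Their argument relies on independent coordinates in a basis that diagonalizes every transformation, and we have neither. Isoperimetry as a model of data follows Bubeck and Sellke \cite{BS}. A link between locally decodable codes and failures of uniform convergence appears in \cite{BDG}.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ for the operator and Frobenius norms, and $\ip{M}{A}=\operatorname{tr}(M^\top A)$. All projections are orthogonal. The letters $C,c$ denote positive absolute constants that may change between occurrences.

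A random variable $\xi$ is \emph{$\sigma$-sub-Gaussian} if $\log\E e^{\lambda(\xi-\E\xi)}\le\lambda^2\sigma^2/2$ for all real $\lambda$. We put $\|\xi\|_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. For centered variables this norm is equivalent to the best $\sigma$. We use the standard bounds on maxima of finitely many sub-Gaussian variables without comment.

\subsection{Isoperimetry}
\begin{definition}
A random vector $X\in\R^d$ is \emph{isoperimetric} if, for every $m$, every $1$-Lipschitz function of $m$ independent copies $(X_1,\dots,X_m)\in\R^{md}$ is $1$-sub-Gaussian.
\end{definition}
This property follows from a logarithmic Sobolev inequality \cite{Led}. It holds for Gaussians with any mean and covariance $\Sigma\preceq I$, for $1$-strongly log-concave laws, and for their $1$-Lipschitz images. It therefore covers the output of any $1$-Lipschitz generative network fed with Gaussian noise. It implies $\operatorname{Cov}(X)\preceq I$, while $\|X\|$ is typically of order $\sqrt d$.

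\section{Problem setup}

\subsection{Augmentations and networks}
Let $\cD$ be the law of $(X,Y)\in\R^d\times\cY$, where $\cY$ is finite, and let $S=(X_t,Y_t)_{t\le m}\sim\cD^m$. We assume nothing about $Y$ given $X$. An \emph{augmentation} is the law $\nu$ of a random $d\times d$ matrix $A$ with $\|A\|_\op\le1$. Shifts, flips, permutations, orthogonal rotations, crops and masks are examples.

A hypothesis is a pair $f=(W,F)$ with loss $\ell(f,(x,y))=F(Wx,y)$. The matrix $W$ is the first layer. The \emph{head} $F$ contains the biases, all later layers and the loss function.

\begin{assumption}\label{ass}
The first layer ranges over all $W\in\R^{k\times d}$ with $\|W\|_\Fr\le B$, where $B\ge1$. The head ranges over a set $\cF$ of at most $e^p$ functions $\R^k\times\cY\to[0,1]$, each $1$-Lipschitz in its first argument.
\end{assumption}
Heads with real parameters are covered by rounding, so $p$ is their number of parameters up to a logarithm. Throughout, we collect logarithms in
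\[
\Lambda=3+\log\big(mdkB|\cY|(1+\|\E X\|)\big).
\]

\subsection{Generalization gap for data augmentation}
Let $P$ and $P_m$ denote averages over $(x,y)$ under $\cD$ and over $S$. The augmented risks are
\[
L_{\nu\circ\cD}(f)=\E_A\,P\,F(WAx,y),\qquad L_{\nu\circ S}(f)=\E_A\,P_m F(WAx,y).
\]
The second is the objective of augmented training. The first equals the original risk $L_\cD(f)$ when $\cD$ is invariant. For any $\cD$, it is the risk \emph{on the original distribution} of the predictor that applies a random $A$ at test time.

For an algorithm with output $\hat f$, put $\gen=\E[L_{\nu\circ\cD}(\hat f)-L_{\nu\circ S}(\hat f)]$. We bound the quantity
\begin{equation}\label{eq:gap}
\Gap_m(\nu)=\E_S\sup_{W}\ \E_A\max_{F\in\cF}\big|(P_m-P)F(WAx,y)\big|.
\end{equation}
It dominates $\E\sup_f|L_{\nu\circ\cD}(f)-L_{\nu\circ S}(f)|$, and hence $|\gen|$ for every algorithm. By McDiarmid's inequality, our bounds also hold with probability $1-\delta$ after adding $\sqrt{\log(1/\delta)/(2m)}$.

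\section{Generalization bounds via the augmentation dimension}

\subsection{The augmentation dimension}
\begin{definition}
The \emph{augmentation dimension} of $\nu$ is
\[
d_\nu=\sup_{\|M\|_\Fr\le1}\big(\E|\ip{M}{A}|\big)^2=\sup_{|s|\le1}\big\|\E[s(A)A]\big\|_\Fr^2,
\]
where $s$ ranges over measurable real functions.
\end{definition}

Suppose a compact group acts orthogonally on $\R^d$, and its real irreducible representations $\rho$ occur with dimensions $d_\rho$ and multiplicities $r_\rho$. We put $\kappa=\max_\rho r_\rho/d_\rho$.

\begin{proposition}\label{prop:dim}
We always have $d_\nu\le d$. Moreover:
\begin{enumerate}
\item[(a)] If $A$ has nonnegative entries, then $d_\nu=\|\E A\|_\Fr^2$. For permutations, this is the expected number of coordinates on which two independent transformations agree.
\item[(b)] If $\nu$ is the Haar measure of a compact group, then $\frac2\pi\kappa\le d_\nu\le4\kappa$.
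\item[(c)] If $\nu_n$ is the empirical law of $n$ independent draws from $\nu$, then $\sqrt{d_\nu}\le\E\sqrt{d_{\nu_n}}\le\sqrt{d_\nu}+2\sqrt{d/n}$. For orthogonal transformations, also $d_{\nu_n}\ge d/n$.
\end{enumerate}
\end{proposition}
Appendix~\ref{pf:dim} contains the proof. The proposition gives the following values.

\begin{center}
\begin{tabular}{lll}
\toprule
Uniformly drawn transformations & Input dimension & $d_\nu$\\
\midrule
The identity, or $\{I,-I\}$ & $d$ & $d$\\
$n$ distinct cyclic shifts & $d$ & $d/n$\\
All cyclic shifts of an RGB image with $N$ pixels & $3N$ & $3$\\
All relabelings of a graph with $N\ge2$ nodes & $N^2$ & $2$\\
All reorderings of $N$ points in $\R^3$ & $3N$ & $3$\\
All joint rotations of $N$ points in $\R^3$ & $3N$ & $\Theta(N)$\\
\bottomrule
\end{tabular}
\end{center}

The gain is thus not determined by the size of the group. Nor is it determined by the group diameter of \cite{BLM}: a global sign flip moves an image at least as far as a shift does, and leaves $d_\nu=d$.

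\subsection{A bound for all isoperimetric inputs}
\begin{theorem}\label{th:iso}
Suppose that Assumption~\ref{ass} holds and $X$ is isoperimetric. For every augmentation $\nu$ and every $m\ge2(d_\nu+k+p)$,
\[
\Gap_m(\nu)\le CB\sqrt{\frac{\log\Lambda}{\log\big(m/(d_\nu+k+p)\big)}}.
\]
In particular, for $\delta\in(0,1)$, we have $\Gap_m(\nu)\le\delta$ whenever $m\ge(d_\nu+k+p)\,\Lambda^{CB^2/\delta^2}$.
\end{theorem}
We prove this in Appendix~\ref{pf:iso}.

\textbf{Remark 1 (Why $d_\nu$ appears).} The orbit-averaged loss is Lipschitz in $x$ with constant $\tn{W}=\sup_{\|v\|\le1}\E\|WAv\|$, which can be far below $\|W\|_\op$. Describing $W$ to accuracy $\eps$ in this seminorm takes about $d_\nu/\eps^2$ nats. The bound of \cite{XR} then suggests that the part of $W$ at scale $\eps$ costs $\eps\sqrt{d_\nu/(\eps^2m)}=\sqrt{d_\nu/m}$, whatever $\eps$ is. The difficulty is that a part with tiny $\tn{\cdot}$ can have large Euclidean norm and change every prediction, so it cannot be discarded. The proofs show that it acts like independent noise added to the first layer.

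\subsection{The sharp rate for Gaussian inputs}
\begin{theorem}\label{th:gauss}
Suppose that Assumption~\ref{ass} holds and $X$ is Gaussian, with any mean and covariance $\Sigma\preceq I$. For every augmentation $\nu$ and every $m$,
\[
\Gap_m(\nu)\le C\Lambda^4\sqrt{\frac{B^2(d_\nu+k)+k^2+p}{m}}.
\]
\end{theorem}
We prove this in Appendix~\ref{pf:gauss}.

\textbf{Remark 2 (Effective number of parameters).} Take a ReLU network of depth $L$ and width $k$, with bounded biases and spectral norms at most one. It has about $kd+Lk^2$ parameters. With $B=\sqrt k$, the theorem gives a gap of $\sqrt{(kd_\nu+Lk^2)/m}$, up to logarithms.

\textbf{Remark 3 (Mixtures and poses).} Let $X$ be a mixture of $K$ distributions of the stated kind, and use the largest norm of a component mean in $\Lambda$. Condition on the component of each example and apply the theorems to each subsample. The empirical mixing weights contribute at most $\sqrt{K/m}$. By Cauchy--Schwarz, Theorem~\ref{th:gauss} holds with an extra factor $\sqrt K$. Theorem~\ref{th:iso} holds with $K\Lambda(d_\nu+k+p)$ in place of $d_\nu+k+p$, since subsamples smaller than $m/(K\Lambda)$ contribute at most $1/\Lambda$ in total.

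For Haar measure, the augmented risks do not change when each example is moved by an arbitrary group element. The bounds on $\gen$ then need the hypotheses only after the examples are aligned. This covers noisy templates observed in arbitrary poses.

\textbf{Remark 4 (Augmentation strength).} A minimizer $\hat f$ of $L_{\nu\circ S}$ satisfies
\[
\E L_{\nu\circ\cD}(\hat f)\le\inf_f\Big\{L_\cD(f)+\underbrace{L_{\nu\circ\cD}(f)-L_\cD(f)}_{\text{invariance defect of }f}\Big\}+\Gap_m(\nu).
\]
For shifts in an $s\times s$ window, $d_\nu=d/s^2$. Stronger shifts thus divide the leading estimation term by $s$, at the price of the invariance defect of the comparison network. With test-time augmentation, no divergence between $\cD$ and its augmented version is needed.

\subsection{Applications}

\subsubsection{Networks of arbitrary width}
Fix a depth $L\ge2$, a bound $R\ge1$ and a $1$-Lipschitz activation $\sigma$ with $\sigma(0)=0$. A unit of depth one is $\sigma(\ip wx+\beta)$ with $\|w\|,|\beta|\le R$. A unit of depth $l$ is $\sigma(\sum_jc_ju_j+\beta)$, where $\|c\|_1,|\beta|\le R$ and the $u_j$ are any number of units of depth $l-1$. A network is a unit of depth $L$ without its last activation. The loss is $[0,1]$-valued and $1$-Lipschitz in the output. The classical bound for this class has order $\sqrt{\E\|X\|^2/m}\approx\sqrt{d/m}$ \cite{BM}. Define $\Gap_m(\nu)$ as in \eqref{eq:gap}, with the supremum over networks placed outside $\E_A$.

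\begin{corollary}\label{cor:wide}
Let $\|\E X\|\le R$, and let $\nu$ be any augmentation.
\begin{enumerate}
\item[(a)] If $X$ is isoperimetric, then $\Gap_m(\nu)\le\delta$ whenever $m\ge(1+d_\nu)\log^K(3md)$, where $K$ depends only on $\delta,L,R,|\cY|$.
\item[(b)] If $X$ is Gaussian with $\Sigma\preceq I$, then $\Gap_m(\nu)\le K\log^5(3md)\big(\sqrt{d_\nu/m}+m^{-1/(4L-2)}\big)$, where $K$ depends only on $L,R,|\cY|$.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{pf:wide}.

\subsubsection{Finitely many sampled transformations}
In \cite{BLM}, one sample $E\sim\nu^n$ is applied to all examples, which gives the objective $L_{E\circ S}=L_{\nu_n\circ S}$. If $\cD$ is invariant, then $L_{\nu_n\circ\cD}=L_\cD$. We apply Theorem~\ref{th:gauss} to $\nu_n$ conditionally on $E$, and then Proposition~\ref{prop:dim}(c).

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{th:gauss}, let $\cD$ be invariant under the transformations. Every algorithm that maps $(S,E)$ to a hypothesis $\hat f$ satisfies
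\[
\E\big|L_\cD(\hat f)-L_{E\circ S}(\hat f)\big|\le C\Lambda^4\sqrt{\frac{B^2(d_\nu+d/n+k)+k^2+p}{m}}.
\]
\end{corollary}
In the term that depends on $d$, the $mn$ augmented examples count as if they were independent, until $n$ reaches $d/d_\nu$.

\section{Lower bounds}

\subsection{The augmentation dimension cannot be improved}
Let $\cY=\{-1,1\}$, $k=B=1$ and $\chi(h)=\min(|h|,1)$.

\begin{theorem}\label{th:lower}
Let $\nu$ be supported on orthogonal matrices. In each statement below, $X\sim\cN(0,I)$, the distribution $\cD$ is invariant, and there is a single head.
\begin{enumerate}
\item[(a)] There are $\cD$ and a head with $\Gap_m(\nu)\ge c\sqrt{d_\nu/m}$ whenever $m^2d_\nu\ge Cd^3$. If the matrices are permutations, some algorithm has $\gen\ge c\sqrt{d_\nu/m}$ in the same range.
\item[(b)] Suppose that $\nu$ is a Haar measure and $m<\kappa$, or that $\nu$ is supported on $n$ matrices and $m<d/n$. Then there are $\cD$, a head and an algorithm with $\gen\ge0.15$.
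\item[(c)] Suppose that $\nu$ is a Haar measure, $\kappa\ge C$ and $m\ge d$. Give a predictor $g:\R^d\to[-1,1]$ the risk $L_\cD(g)=\E(1-Yg(X))/2$. For every learner, with output any such predictor $\hat g$, there is $\cD$ with
\[
\E L_\cD(\hat g)-\inf_{\|w\|\le1}L_\cD\big(\chi(\ip w\cdot)\big)\ge c\sqrt{d_\nu/m}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:lower}. By Theorem~\ref{th:gauss} and Remark~4, minimizing the augmented empirical risk matches (c) up to $C\Lambda^4$. In this problem, plain augmentation is therefore minimax optimal up to logarithms among all ways of using the symmetry.

\subsection{Second moments do not suffice}
\begin{theorem}\label{th:codes}
Index the coordinates by an abelian group of order $d$, and let $\nu$ be uniform over translations, so that $d_\nu=1$. For each statement below and infinitely many $d$, there are such a group, an invariant $\cD$ with $\E XX^\top\preceq I$, a single head with $k=B=1$, and an algorithm for which it holds.
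\begin{enumerate}
\item[(a)] For any fixed $\eta>0$, we have $\gen\ge c_\eta\sqrt{d^{1-\eta}/m}$ for all $m\ge d$, where $c_\eta>0$ depends only on $\eta$.
\item[(b)] We have $\gen\ge1/196$ for all $m\le\exp\big(c(\log\log d)^2/\log\log\log d\big)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:codes}. Under second-moment assumptions, (a) rules out Theorem~\ref{th:gauss} and (b) rules out Theorem~\ref{th:iso}. The weights store the training labels in a locally decodable code, and every translate of an example reads off its label.

\section{Conclusion}
On isoperimetric data, augmentation replaces the input dimension of a neural network by $d_\nu$. This parameter can be computed from the transformations before any data are seen, and for Gaussian inputs it gives the correct rate up to logarithms. We do not know whether the slow dependence on $m$ in Theorem~\ref{th:iso} is necessary, and we do not claim optimal dependence on the width or on $\Lambda$. Our results concern estimation and leave optimization aside. Nonlinear and data-dependent augmentations remain open.

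\appendix

\section{Technical Lemmas}

A \emph{field} is a measurable map $u:A\mapsto u(A)\in\R^{k\times d}$. We often omit the argument. Put
\[
\tn{u}=\sup_{\|v\|\le1}\E_A\|u(A)v\|.
\]
For a matrix $W$, the symbol $\tn W$ refers to the field $A\mapsto WA$.

\begin{lemma}[Known results]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] (Grothendieck--Maurey factorization \cite{Mau}.) For a bounded operator $T$ from a Hilbert space to $L^1(\nu)$, there is a probability density $\lambda_0$ with $\int|TM|^2/\lambda_0\,d\nu\le C\|T\|^2\|M\|^2$ for all $M$, where $0/0=0$.
\item[(b)] (\cite[Theorem 4.1.1]{Tro}.) An $n_1\times n_2$ matrix $T$ with centered, jointly Gaussian entries satisfies $\E\|T\|_\op\le\sqrt{2v\log(n_1+n_2)}$, where $v=\max(\|\E TT^\top\|_\op,\|\E T^\top T\|_\op)$.
\item[(c)] (Dual Sudakov inequality \cite[Section 3.3]{LT}.) Let $N$ be a seminorm on a Euclidean space and $\Gamma$ a standard Gaussian vector. The Euclidean ball of radius $B$ contains an $\eps$-net for $N$ of size at most $\exp(CB^2(\E N(\Gamma))^2/\eps^2)$.
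\item[(d)] (\cite{BD}.) Let $(\mathsf B_t)$ be a standard Brownian motion in $\R^d$. For bounded measurable $\phi$,
\[
\log\E e^{\phi(\mathsf B_1)}=\sup_v\E\Big[\phi\Big(\mathsf B_1+\int_0^1v_t\,dt\Big)-\frac12\int_0^1\|v_t\|^2dt\Big],
\]
where $v$ ranges over progressively measurable processes with $\E\int_0^1\|v_t\|^2dt<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:width}
A standard Gaussian $k\times d$ matrix $\Gamma$ satisfies $\E\tn\Gamma\le C\sqrt{(d_\nu+k)\Lambda}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:known}(a) to $M\mapsto\ip MA$, which has norm $\sqrt{d_\nu}$, and put $\lambda=1+\lambda_0$. Then $\lambda\ge1$, $\E\lambda=2$ and $\E[\ip MA^2/\lambda]\le Cd_\nu\|M\|_\Fr^2$. Diagonalizing this quadratic form gives $\E[A\otimes A/\lambda]=\sum_{l\le d^2}K_l\otimes K_l$, where $\ip{K_l}{K_{l'}}=0$ for $l\ne l'$ and $\|K_l\|_\Fr^2\le Cd_\nu$.

Let $T$ be the $kd^2\times d$ matrix that stacks the blocks $\Gamma K_l$. By Cauchy--Schwarz,
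\[
(\E_A\|\Gamma Av\|)^2\le2\,\E_A[\|\Gamma Av\|^2/\lambda]=2\|Tv\|^2 .
\]
We have $\E T^\top T=k\,\E[A^\top A/\lambda]\preceq kI$. The $(l,l')$ block of $\E TT^\top$ is $\ip{K_l}{K_{l'}}I_k$, so $\|\E TT^\top\|_\op\le Cd_\nu$. Apply Lemma~\ref{lem:known}(b).
\end{proof}

\begin{lemma}[Closing the heads under translation]\label{lem:heads}
Let $\operatorname{Cov}(X)\preceq I$. There is a class $\bF$ of $[0,1]$-valued $1$-Lipschitz heads with the following properties.
\begin{enumerate}
\item[(a)] It is closed under $F\mapsto1-F$ and under translations of the first argument.
\item[(b)] For $\eps\ge1/(2md)$, it has a uniform $\eps$-net of size at most $\exp(p+Ck\Lambda)$. Hence, for any independent random pairs $(h_t,y_t)$,
\begin{equation}\label{eq:alpha}
\E\sup_{F\in\bF}\Big|\frac1m\sum_{t\le m}\big(F(h_t,y_t)-\E F(h_t,y_t)\big)\Big|\le\alpha:=C\sqrt{\frac{p+k\Lambda}m}.
\end{equation}
\item[(c)] It contains a label-independent $F_0$ with $|F(h+h',y)-F(h,y)|\le F_0(h')\le\|h'\|$ for all $F\in\bF$.
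\item[(d)] Replace $X$ by $X-\E X$, and define $Z(u)=\E_A\sup_{F\in\bF}|(P_m-P)F(u(A)x,y)|$ for these centered inputs. Then the original gap satisfies $\Gap_m(\nu)\le\E\sup_WZ(WA)+2/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=B\sqrt{m(d+\|\E X\|^2)}$. Let $\pi$ be the triangle wave of period $4r$ that equals the identity on $[-r,r]$, applied coordinatewise. Put $F_0(h)=\min(1,\operatorname{dist}(h,4r\mathbb Z^k))$. Let $\bF$ be generated under the operations in (a) by $F_0$ and the heads $F(\pi(\cdot),\cdot)$, $F\in\cF$.

All these functions are periodic, which gives (c). A grid of translations in $[0,4r]^k$ gives the net in (b). Hoeffding's inequality on a $1/m$-net gives \eqref{eq:alpha}. Finally, $\pi(WAX)=WAX$ unless $B\|X\|>r$, an event of probability at most $1/m$. The vector $WA\,\E X$ is absorbed by a translation. This gives (d).
\end{proof}

The next two lemmas are used only for Gaussian inputs. The first bounds the effect of resampling a part of the input that depends on $A$. Its proof adapts Lehec's stochastic approach to Brascamp--Lieb inequalities \cite{Leh}.

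\begin{lemma}[Resampling]\label{lem:resample}
Let $x,x'$ be independent standard Gaussian vectors. Let $\Pi(A)$ be projections and $b$ a bounded field with $b\Pi=0$. Let $h_A(\cdot,\cdot)$ be measurable, $[0,1]$-valued and $1$-Lipschitz in its second argument. Define
\[
\psi_A(x)=h_A(\Pi x,bx)-\E_{x'}h_A(\Pi x,bx').
\]
Then $\E_A\psi_A(x)$ is centered and $\sigma(b,\Pi)$-sub-Gaussian, where
\[
\sigma(b,\Pi)=\tn b+\big(\|\E_A\Pi\|_\op\,\E_A\|b\|_\op^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The vectors $\Pi x$ and $bx$ are independent. Conditioning on the first shows that $\psi_A$ is centered and $\|b\|_\op$-sub-Gaussian.

Fix a process $v$ as in Lemma~\ref{lem:known}(d). Put $\Delta=\int v_t\,dt$ and $\mathcal E=\E\int\|v_t\|^2dt$. For fixed $A$, apply that lemma to $\lambda\psi_A$ with the process $\Pi v$, and optimize over $\lambda>0$. This gives
\[
\E\psi_A(\mathsf B_1+\Pi\Delta)\le\|b\|_\op\Big(\E\int\|\Pi v_t\|^2dt\Big)^{1/2}.
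\]
Since $b\Pi=0$, we also have $|\psi_A(\mathsf B_1+\Delta)-\psi_A(\mathsf B_1+\Pi\Delta)|\le\|b\Delta\|$. Averaging over $A$ and using Cauchy--Schwarz yields $\E\,\E_A\psi_A(\mathsf B_1+\Delta)\le\sigma\sqrt{\mathcal E}$, with $\sigma=\sigma(b,\Pi)$. A second use of Lemma~\ref{lem:known}(d) gives, for $\lambda>0$,
\[
\log\E e^{\lambda\E_A\psi_A}\le\sup_{\mathcal E\ge0}\big(\lambda\sigma\sqrt{\mathcal E}-\mathcal E/2\big)=\lambda^2\sigma^2/2.
\]
For negative $\lambda$, replace $h_A$ by $1-h_A$.
\end{proof}

Fix $0\preceq\Sigma\preceq I$. Write $\tilde A=A\Sigma^{1/2}$ and $J=\lceil\log_2d\rceil$, and let $Q_L$ denote the projection onto a subspace $L$. A \emph{frame} consists of an orthogonal decomposition $\R^d=L_0\oplus\dots\oplus L_J$, independent of $A$, together with projections $\Pi_i(A)$ of rank at most $k$ and with range in $L_i$.

\begin{lemma}[Few frames suffice]\label{lem:frames}
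Let $1/(2md)\le\eps\le1$. There is a family of at most $\exp(CB^2(d_\nu+k)\Lambda^2/\eps^2)$ frames with the following property. For every $W$ with $\|W\|_\Fr\le B$, some frame in the family satisfies
\[
\sigma(b_i,\Pi_i)\le C\eps\sqrt\Lambda\quad\text{for all }i,\qquad\text{where }b_i=W\tilde A(Q_{L_i}-\Pi_i).
\]
\end{lemma}
\begin{proof}
We construct subspaces $\R^d=U_J\supseteq\dots\supseteq U_0$ with $\dim U_i\le k2^i$. Suppose $U_i$ is given, with $i\ge1$.

\emph{Step 1: approximating $W$.} Consider the seminorm
\[
N(M)=\tn M+2^{-i/2}\big(\E_A\|M\tilde AQ_{U_i}\|_\op^2\big)^{1/2}.
\]
The matrix $\tilde AQ_{U_i}$ is a contraction of rank at most $k2^i$, so $\E\|\Gamma\tilde AQ_{U_i}\|_\op^2\le Ck2^i$. With Lemma~\ref{lem:width}, this gives $\E N(\Gamma)\le C\sqrt{(d_\nu+k)\Lambda}$. By Lemma~\ref{lem:known}(c), we can choose $W'$ with $N(W-W')\le\eps$ from a net of size at most $\exp(CB^2(d_\nu+k)\Lambda/\eps^2)$. The net depends only on $U_i$.

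\emph{Step 2: removing directions shared by many transformations.} For a subspace $L\subseteq U_i$, put
\[
a_L=W'\tilde AQ_L,\qquad H_L=a_L^\top(\eps^2I+a_La_L^\top)^{-1}a_L,\qquad\Phi(L)=\E_A\log\det(I+\eps^{-2}a_La_L^\top).
\]
Then $0\le\Phi(L)\le k\omega$, where $\omega=\log(1+B^2/\eps^2)\le C\Lambda$.

Start with $L=U_i$. While $\E_AH_L$ has an eigenvalue larger than $2^{1-i}\omega$, take a corresponding unit eigenvector $v$, which lies in $L$, and replace $L$ by $L\cap v^\perp$. This subtracts $(a_Lv)(a_Lv)^\top$ from $a_La_L^\top$, and so multiplies the determinant by $1-v^\top H_Lv$. Thus $\Phi$ falls by more than $2^{1-i}\omega$, and the process stops within $k2^{i-1}$ steps.

Let $L_i$ be the final $L$, and let $U_{i-1}$ be the span of the removed vectors. Let $\Pi_i(A)$ project onto the right singular vectors of $a_{L_i}$ with singular value at least $\eps$. Then $\Pi_i\preceq2H_{L_i}$, so
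\begin{equation}\label{eq:flat}
\|\E_A\Pi_i\|_\op\le C2^{-i}\Lambda.
\end{equation}

\emph{Step 3: the residual.} Put $\tilde b=(W-W')\tilde AQ_{L_i}$. By Step 1, $\tn{\tilde b}\le\eps$ and $\E_A\|\tilde b\|_\op^2\le2^i\eps^2$. We have $b_i=\tilde b(I-\Pi_i)+a_{L_i}(I-\Pi_i)$, and the last term has operator norm at most $\eps$. Hence $\E_A\|b_i\|_\op^2\le4\cdot2^i\eps^2$. For a unit vector $v$,
\[
\E_A\|b_iv\|\le\E_A\|\tilde bv\|+\E_A\big[\|\tilde b\|_\op\|\Pi_iv\|\big]+\eps\le C\eps\sqrt\Lambda,
\]
by Cauchy--Schwarz and \eqref{eq:flat}. These two estimates and \eqref{eq:flat} bound $\sigma(b_i,\Pi_i)$ as claimed.

At the end, put $L_0=U_0$ and $\Pi_0=Q_{L_0}$, so that $b_0=0$. With a fixed rule for choosing eigenvectors, the frame is determined by the $J\le2\Lambda$ net points. This gives the count.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:dim}}\label{pf:dim}
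\begin{proof}
Let $A'$ be an independent copy of $A$. Since $\|\E s(A)A\|_\Fr^2=\E[s(A)s(A')\ip A{A'}]$, we have
\[
\E\ip A{A'}=\|\E A\|_\Fr^2\le d_\nu\le\E|\ip A{A'}|\le d.
\]
This proves the first claim and (a).

For (b), decompose the complexified representation into irreducibles $\tau$ with dimensions $d_\tau$ and multiplicities $r_\tau$. A real irreducible complexifies to $\tau$, $\tau\oplus\bar\tau$ or $\tau\oplus\tau$, so $r_\tau/d_\tau\le4\kappa$. Schur orthogonality and Bessel's inequality give
\[
\|\E s(A)A\|_\Fr^2=\sum_\tau r_\tau\|\E s(A)\tau(A)\|_\Fr^2\le4\kappa\sum_\tau d_\tau\|\E s(A)\tau(A)\|_\Fr^2\le4\kappa.
\]
Conversely, let $M$ act by the same standard Gaussian $d_\rho\times d_\rho$ matrix on each copy of $\rho$, and by zero elsewhere. Then
\[
r_\rho\sqrt{2d_\rho/\pi}=\E|\ip MA|\le\sqrt{d_\nu}\,\E\|M\|_\Fr\le\sqrt{d_\nu r_\rho}\,d_\rho .
\]

For (c), the first inequality is Jensen's. With independent uniform signs $s_j$, symmetrization and contraction give
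\[
\E\sup_{\|M\|_\Fr\le1}\frac1n\sum_j|\ip M{A_j}|\le\sqrt{d_\nu}+2\,\E\Big\|\frac1n\sum_js_jA_j\Big\|_\Fr\le\sqrt{d_\nu}+2\sqrt{d/n}.
\]
If $\nu_n$ has orthogonal atoms with masses $\pi_j$, then random signs on the atoms give $d_{\nu_n}\ge d\sum_j\pi_j^2\ge d/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iso}}\label{pf:iso}
\begin{proof}
By Lemma~\ref{lem:heads}, we may center $X$ and bound $\E\sup_WZ(WA)$.

\emph{Step 1: scales.} Put $\eps_j=B2^{-j}$ and $D=C(d_\nu+k)\Lambda$. By Lemmas~\ref{lem:known}(c) and~\ref{lem:width}, there are nets of size at most $\exp(D4^j)$ containing, for each $W$, a point $W_j$ with $\tn{W-W_j}\le\eps_j$. We take $W_0=0$. The sequence $(W_1,\dots,W_j)$ has at most $\exp(2D4^j)$ possible values.

In this proof let $J=1+\lfloor\log_4d\rfloor\le\Lambda$. Put $V_0=\{0\}$ and $V_J=\R^d$. For $0<j<J$, let $V_j$ be spanned by $V_{j-1}$ and the eigenvectors of $\E_A[A^\top W_j^\top W_jA]$ with eigenvalue above $\eps_j^2$. This matrix has trace at most $B^2$. Writing $Q_j$ for the projection onto $V_j$, we get
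\begin{equation}\label{eq:scales}
\dim V_j\le2\cdot4^j,\qquad\tn{W_jA(I-Q_j)}\le\eps_j\qquad(0\le j\le J).
\end{equation}
The projection $Q_j$ is determined by $W_1,\dots,W_j$. For $\mathcal I\subseteq\{1,\dots,J\}$, put $Q_{\mathcal I}=\sum_{j\in\mathcal I}(Q_j-Q_{j-1})$.

Fix positive integers $s,T$. Call $\mathcal I$ \emph{separated} if it is a union of intervals of length at most $T$, with at least $s$ omitted indices between consecutive intervals. In Steps 2 and 3 we prove that every fixed separated set satisfies
\begin{equation}\label{eq:sep}
\E\sup_WZ(WAQ_{\mathcal I})\le CJ\eta,\qquad\text{where }\eta=\alpha+B2^{-s}\sqrt\Lambda+B2^{T+2s}\sqrt{D/m}.
\end{equation}
For empty $\mathcal I$, the left side is at most $\alpha$. Otherwise let $\{i+1,\dots,j\}$ be the last interval, and let $\mathcal I'$ be the rest of $\mathcal I$. It suffices to show that deleting this interval lowers the left side of \eqref{eq:sep} by at most $C\eta$.

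\emph{Step 2: rounding the weights.} Put $W'=W_{j+s}$. Replacing $W$ by $W'$ in $Z(WAQ_{\mathcal I})$ or $Z(WAQ_{\mathcal I'})$, with the projections unchanged, causes an error of at most $\eps_{j+s}(P_m+P)\|Q_jx\|$. For fixed $Q_j$, the variable $P_m\|Q_jx\|$ has mean at most $\sqrt2\,2^j$ and is $m^{-1/2}$-sub-Gaussian. Taking the maximum over the possible $Q_j$, the expected supremum of the error is at most
\[
CB2^{-s}(1+\sqrt{D/m})\le C\eta.
\]

If $i<s$, then $j+s\le T+2s$. For a fixed field $u$, the variable $Z(u)$ has mean at most $\alpha$ and is $m^{-1/2}$-sub-Gaussian by bounded differences. The maximum over the possible fields $W'AQ_{\mathcal I}$ therefore has mean at most $\alpha+C2^{T+2s}\sqrt{D/m}\le C\eta$. This settles the case $i<s$, so assume $i\ge s$.

\emph{Step 3: replacing the last interval by noise.} Write $W'AQ_{\mathcal I}=a+b$, where $a=W'AQ_{\mathcal I'}$ and $b=W'A(Q_j-Q_i)$. By \eqref{eq:scales} and $\tn{W'-W_i}\le2\eps_i$,
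\[
\tn b\le3\eps_i,\qquad\operatorname{rank}Q_{\mathcal I'}\le2\cdot4^{i-s}.
\]
Let $F^b(h,y)=\E_{X'}F(h+bX',y)$, where $X'$ is an independent copy of $X$. Define
\[
R^*=\max_{(a,b)}\E_A\sup_{F\in\bF}\big|P_m[F(ax+bx,y)-F^b(ax,y)]\big|.
\]
By Jensen's inequality, the same expression with $P$ in place of $P_m$ is at most $\E R^*$. For each $A$, the function $F^b$ is an average of members of $\bF$. Therefore
\begin{equation}\label{eq:peel}
Z(a+b)\le Z(a)+R^*+\E R^*.
\end{equation}

The vectors $aX_t$ and $bX_t$ may be dependent. We handle this by a union bound over all values of the low-dimensional parts of all the examples. In the range of $Q_{\mathcal I'}$, take a $1/(Bm)$-net of the ball of radius $\sqrt{md}$. For a deterministic sequence $\zeta=(v_t,y_t)_{t\le m}$ of net points and labels, put
\[
R_{a,b,\zeta}=\E_A\sup_{F\in\bF}\Big|\frac1m\sum_t\big[F(av_t+bX_t,y_t)-F^b(av_t,y_t)\big]\Big|.
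\]
By \eqref{eq:alpha}, its mean is at most $\alpha$. As a function of $(X_1,\dots,X_m)$, it is Lipschitz with constant $\tn b/\sqrt m$. By isoperimetry, it is $3\eps_i/\sqrt m$-sub-Gaussian. The number of choices of $(Q_{\mathcal I'},a,b,\zeta)$ has logarithm at most $2D4^{j+s}+Cm4^{i-s}\Lambda$. Thus
\[
\E\max R_{a,b,\zeta}\le\alpha+CB2^{-i}\big(2^{j+s}\sqrt{D/m}+2^{i-s}\sqrt\Lambda\big)\le C\eta.
\]
Now take $y_t=Y_t$, and let $v_t$ be a net point nearest to $Q_{\mathcal I'}X_t$. Then $\|av_t-aX_t\|\le1/m$ unless $\|X_t\|>\sqrt{md}$, which has probability at most $1/m$. So $\E R^*\le\E\max R_{a,b,\zeta}+4/m\le C\eta$. With Step 2 and \eqref{eq:peel}, this proves \eqref{eq:sep}.

\emph{Step 4: splitting all scales into two separated sets.} Let $T=qs$ with an integer $q\ge2$. For $0\le r<q$, let $\mathcal I_r=\{j\le J:\lceil j/s\rceil\equiv r\bmod q\}$. Both $\mathcal I_r$ and its complement are separated. The projections $Q_{\mathcal I_r}$ are mutually orthogonal. Hence each $W$ has an index $r$ for which $u=WAQ_{\mathcal I_r}$ satisfies $\E_A\|u\|_\Fr^2\le B^2/q$. By Lemma~\ref{lem:heads}(c) and $\operatorname{Cov}(X)\preceq I$,
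\[
Z(WA)\le Z(WA-u)+\E_A(P_m+P)F_0(ux)\le Z(WA-u)+Z(u)+2B/\sqrt q.
\]
Summing \eqref{eq:sep} over the $2q$ sets gives
\[
\E\sup_WZ(WA)\le2B/\sqrt q+CqJ\eta .
\]

Put $N=m/(d_\nu+k+p)$, $s=\lceil4\log_2\Lambda\rceil$ and $q=\lfloor(\log_2N)/(8s)\rfloor$. If $q<2$, the claimed bound exceeds one for a suitable $C$. Otherwise $c\log N/\log\Lambda\le q\le\Lambda$ and $\Lambda^{16}\le2^{T+2s}\le2^{2qs}\le N^{1/4}$. Both $\alpha$ and $\sqrt{D/m}$ are at most $C\sqrt{\Lambda/N}$. Therefore
\[
qJ\eta\le CB\Lambda^2\big(\Lambda^{-7/2}+\Lambda^{1/2}N^{-1/4}\big)\le CB\Lambda^{-3/2}\le CB/\sqrt q .
\]
The term $2/m$ from Lemma~\ref{lem:heads} is absorbed as well.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}\label{pf:gauss}
\begin{proof}
Use Lemma~\ref{lem:heads}, and write the centered input as $\Sigma^{1/2}x$ with $x$ standard Gaussian. From now on $P$, $P_m$ and the $\psi_2$ norms refer to the pair $(x,y)$. For $\theta=(W,(F_A)_A)$ with $F_A\in\bF$, put $u=W\tilde A$ and
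\[
\phi_\theta(x,y)=\E_AF_A(ux,y).
\]
The class $\bF$ is closed under $F\mapsto1-F$ and has finite uniform nets. We can therefore choose $\theta=\theta(S)$ measurably so that $\Gap_m(\nu)\le\E(P_m-P)\phi_{\theta(S)}+C/m$. Put $M=B^2(d_\nu+k)+k^2+p$.

\emph{Step 1: keeping few directions for each transformation.} Fix $\theta$ and $\eps\in[1/(2md),1]$. Take the frame that Lemma~\ref{lem:frames} assigns to $W$, and put $\Pi=\sum_i\Pi_i$. Then $u=u\Pi+\sum_ib_i$. With $x'$ an independent standard Gaussian vector, define
\[
\phi^{i}(x,y)=\E_A\E_{x'}F_A\Big(u\Pi x+\sum_{l\le i}b_lx+\sum_{l>i}b_lx',\,y\Big),\qquad0\le i\le J.
\]
Thus $\phi^J=\phi_\theta$. Fix $y$ and the components of $x$ outside $L_i$. The vectors $b_lx'$ are independent for different $l$, so $\phi^i-\phi^{i-1}$ has the form in Lemma~\ref{lem:resample} on the space $L_i$. It is therefore centered and $C\eps\sqrt\Lambda$-sub-Gaussian.

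Sum over $i$, and take the maximum over $y\in\cY$, which costs a factor $C\sqrt\Lambda$. This gives $\|\phi_\theta-\phi^0\|_{\psi_2}\le C\eps\Lambda^2$. Since $\tn{b_i}\le C\eps\sqrt\Lambda$, we also have the pointwise bound $|\phi_\theta-\phi^0|\le C\eps\Lambda^2(\|x\|+\sqrt d)$.

\emph{Step 2: a short description.} We use Maurey's sampling method \cite{Pis}. Draw $n=\lceil\eps^{-2}\rceil$ independent copies $(A_l,x'_l)$ of $(A,x')$, independently of $S$, and write $\E'$ for expectation over them. Since $b_0=0$, the function
\[
\frac1n\sum_{l\le n}F_{A_l}\big(u(A_l)\Pi(A_l)x+u(A_l)(I-\Pi(A_l))x'_l,\,y\big)
\]
has mean $\phi^0(x,y)$. Let $\xi(x,y)$ be its deviation from that mean, and put $K=Pe^{n\xi^2}\ge1$. Hoeffding's lemma and Fubini's theorem give $\E'K\le2$. Jensen's inequality gives $Pe^{n\xi^2/K}\le K^{1/K}\le2$. Thus $\E'\|\xi\|_{\psi_2}^2\le2/n$. Also $\E'|\xi(x,y)|\le\eps$ at every point.

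In each summand, absorb the term containing $x_l'$ into the head, and round the head to the $\eps$-net of $\bF$. The matrix $u(A_l)\Pi(A_l)$ lies in a Frobenius ball of radius $B$ and dimension at most $(J+1)k^2$, which is determined by $A_l$ and the frame. Round it to an $\eps$-net of that ball. These roundings cost at most $C\eps$ in $\psi_2$ norm, and at most $\eps(1+\|x\|)$ pointwise. The resulting function $\hat\phi$ satisfies
\begin{equation}\label{eq:approx}
\E'\|\phi_\theta-\hat\phi\|_{\psi_2}^2\le C\eps^2\Lambda^4,\qquad
\E'|\phi_\theta-\hat\phi|(x,y)\le C\eps\Lambda^2(\|x\|+\sqrt d).
\end{equation}
It belongs to a finite set $\mathcal H_\eps$ that depends on the $A_l$ but not on $\theta$ or $S$. Counting frames, heads and matrices gives
\[
\log|\mathcal H_\eps|\le CB^2(d_\nu+k)\Lambda^2/\eps^2+n(p+Ck^2\Lambda^2)\le CM\Lambda^2/\eps^2 .
\]

\emph{Step 3: chaining.} Apply Step 2 to $\theta(S)$ with $\eps=2^{-j}$, for $0\le j\le j_*=\lceil\frac12\log_2(md)\rceil$. Denote the functions and sets by $\hat\phi_j\in\mathcal H_j$, and put $\hat\phi_{-1}=0$ and $\mathcal H_{-1}=\{0\}$. With $0/0=0$, let
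\[
T_j=\max_{g\in\mathcal H_j,\;g'\in\mathcal H_{j-1}}\frac{|(P_m-P)(g-g')|}{\|g-g'\|_{\psi_2}}.
\]
Given the auxiliary samples, each ratio has $\psi_2$ norm at most $C/\sqrt m$ as a function of $S$. Hence $\E T_j^2\le CM\Lambda^24^j/m$.

The bounds \eqref{eq:approx} hold for every $\theta$, and $\theta(S)$ is independent of the auxiliary samples. So $\E\|\hat\phi_j-\hat\phi_{j-1}\|_{\psi_2}^2\le C4^{-j}\Lambda^4$, where for $j=0$ we use boundedness. By Cauchy--Schwarz,
\[
\E|(P_m-P)(\hat\phi_j-\hat\phi_{j-1})|\le\E\big[T_j\|\hat\phi_j-\hat\phi_{j-1}\|_{\psi_2}\big]\le C\Lambda^3\sqrt{M/m}.
\]
The pointwise bound in \eqref{eq:approx} gives $\E|(P_m-P)(\phi_{\theta(S)}-\hat\phi_{j_*})|\le C\Lambda^2/\sqrt m$. Summing these at most $C\Lambda$ terms proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:wide}}\label{pf:wide}
\begin{proof}
Here $K$ denotes constants depending only on $L,R,|\cY|$. Starting from a unit $u$, move to its input $j$ with probability $|c_j|/\|c\|_1$ (arbitrarily if $c=0$), and continue down to the first layer. Let $w$ be the weight vector reached, and put $N_u(x)^2=1+\E_w\ip wx^2$. Then $N_u^2=\E_jN_{u_j}^2$, and induction gives $|u|\le KN_u$.

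Fix an integer $q$. Leave first-layer units unchanged. Recursively replace each sum $\sum_jc_ju_j$ by
\[
\frac{\|c\|_1}q\sum_{t\le q}\operatorname{sign}(c_{j_t})\,\tilde u_{j_t},
\]
where the $j_t$ are drawn independently as above, and the $\tilde u_{j_t}$ are independently sampled versions of those units. By the triangle inequality in $L^2$,
\[
(\E|\tilde u-u|^2)^{1/2}\le R(\E_j\E|\tilde u_j-u_j|^2)^{1/2}+R(\E_ju_j^2/q)^{1/2}.
\]
By induction this is at most $KN_u/\sqrt q$.

Let $\xi\sim\cN(0,\E_www^\top)$ for the output unit, so that $\E\|\xi\|^2\le R^2$. A standard normal $g$ satisfies $\min(1,t)\le4\,\E\chi(tg)$ for $t\ge0$. The expected change in loss at $x$ is therefore at most $K/\sqrt q+K\,\E_\xi\chi(\ip\xi x/\sqrt q)$.

Evaluate this at $Ax$ and apply $\E_A(P_m+P)$. We have $\|\xi\|\le\sqrt q$ except with probability $R^2/q$, and $P|\ip\xi{Ax}|\le(1+R)\|\xi\|$. So sampling costs at most $K(q^{-1/2}+\Gap')$ in the expected supremum, where $\Gap'$ is \eqref{eq:gap} for $k=B=1$ and the single head $\chi$.

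A sampled network is a tree with $k=q^{L-1}$ leaves. It is $R^{L-1}/\sqrt k$-Lipschitz in the vector of leaf pre-activations. Moving this factor into $W$ gives a $1$-Lipschitz head and $B=R^L$. The head has $O(k)$ bounded parameters: signs, biases and the norms $\|c\|_1$. Rounding them toward zero to multiples of $1/(md)$ costs $K/m$ in the gap and gives $p\le Kk\log(3md)$.

For (a), fix $q$ large in terms of $\delta,L,R,|\cY|$, and apply Theorem~\ref{th:iso} to the trees and to $\Gap'$. For (b), take $q=\lceil m^{1/(2L-1)}\rceil$ and apply Theorem~\ref{th:gauss}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}
\begin{proof}
In (a) and (b), let $Y$ be a uniform sign independent of $X$.

(a) Take $F(h,y)=(1-y\sin h)/2$. Choose $|s|\le1$ so that $T=\E s(A)A$ has $\|T\|_\Fr^2=d_\nu$. Put $\xi=\frac1m\sum_tY_tX_t\sim\cN(0,I/m)$ and $w=T\xi/\|T\xi\|$. Given $\xi$, each $Y_tX_t$ has law $\cN(\xi,(1-1/m)I)$. Since $\|A^\top w\|=1$,
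\[
\E\big[(P-P_m)F(\ip w{Ax},y)\mid\xi\big]=\tfrac12e^{-(1-1/m)/2}\sin\ip w{A\xi}.
\]
Using $|\sin t-t|\le|t|^3/6$, we get
\[
\E\,\E_As(A)\sin\ip w{A\xi}\ge\E\|T\xi\|-\E\|\xi\|^3/6\ge c\sqrt{d_\nu/m}-C(d/m)^{3/2}.
\]
This proves the bound on $\Gap_m(\nu)$. For permutations we may take $s\equiv1$, so it is a bound on $\gen$.

(b) Take $F(h,y)=(1-y\chi(h))/2$. Suppose we can find a unit vector $w$, using only the examples with $Y_t=-1$, such that $\ip w{AX_t}=0$ for all those examples and all $A$. For the remaining examples, $\ip w{AX_t}$ is distributed as a standard normal $g$. Hence $\gen=\E\chi(g)/4>0.15$.

With $n$ matrices, such a $w$ exists because $mn<d$. For a Haar measure, choose $\rho$ attaining $\kappa$, and write $r=r_\rho$. Arrange the components of $x$ in the copies of $\rho$ as the columns of a matrix $[x]\in\R^{d_\rho\times r}$, so that $[Ax]=\rho(A)[x]$. For a unit vector $\theta\in\R^r$, let $w_\theta$ be the unit vector with $\ip{w_\theta}x=([x]\theta)_1$. Since $md_\rho<r$, some $\theta$ is annihilated by all the relevant $[X_t]$. Take $w=w_\theta$.

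(c) Keep this notation. For $g\sim\cN(0,I_{d_\rho})$, let $\tau(g)=\mathbf 1\{\|g\|^2\ge d_\rho\}-\Pr(\|g\|^2\ge d_\rho)$, and put $\tau_\theta(x)=\tau([x]\theta)$. Define $\cD_\theta$ by $\E[Y\mid X]=\beta\tau_\theta(X)$, where $\beta=\sqrt{r/(4m)}\le1/2$. These distributions are invariant. With inner products in $L^2(\cN(0,I))$, a predictor $\hat g$ has risk $(1-\beta\ip{\tau_\theta}{\hat g})/2$.

We first bound the correlation of the comparator $w_\theta$. Both $\chi(t)$ and $\varphi(t)=\E[\tau(g)\mid g_1=t]$ are nondecreasing in $|t|$. The difference $\varphi(1)-\varphi(1/2)$ is the probability that a chi-squared variable with $d_\rho-1$ degrees of freedom lies in $[d_\rho-1,d_\rho-1/4)$. It equals one if $d_\rho=1$, and is otherwise at least $c/\sqrt{d_\rho}$ by Stirling's formula. With $g_1'$ an independent copy of $g_1$, restricting to $|g_1|\ge1$ and $|g_1'|\le1/2$ gives
\[
\ip{\tau_\theta}{\chi(\ip{w_\theta}\cdot)}=\tfrac12\E\big[(\varphi(g_1)-\varphi(g_1'))(\chi(g_1)-\chi(g_1'))\big]\ge c_0/\sqrt{d_\rho},
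\]
for an absolute constant $c_0>0$.

We next bound the correlation of any learner. Let $\theta,\theta'$ be independent and uniform on the sphere. Since $\tau$ is even, centered and bounded by one, its Hermite expansion gives $0\le K\le\ip\theta{\theta'}^2$ for $K=\ip{\tau_\theta}{\tau_{\theta'}}$. Let $\E_0$ denote expectation over samples with independent uniform labels, and let $\mathcal L_\theta=\prod_t(1+\beta Y_t\tau_\theta(X_t))$ be the likelihood ratio. By Cauchy--Schwarz,
\begin{align*}
\big(\E_\theta\E_{S\sim\cD_\theta^m}\ip{\tau_\theta}{\hat g}\big)^2
&\le\E_0\|\E_\theta\mathcal L_\theta\tau_\theta\|_{L^2}^2=\E_{\theta,\theta'}\big[K(1+\beta^2K)^m\big]\\
&\le\E\big[\ip\theta{\theta'}^2e^{r\ip\theta{\theta'}^2/4}\big]\le\tfrac1r\E\big[g_1^2e^{g_1^2/4}\big]\le3/r .
\end{align*}
In the last line we used that the even moments of $\sqrt r\ip\theta{\theta'}$ are at most those of $g_1$.

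Averaged over $\theta$, the excess risk is therefore at least $\frac\beta2(c_0/\sqrt{d_\rho}-\sqrt{3/r})$. For $\kappa\ge12/c_0^2$, this is at least $c\sqrt{\kappa/m}$. Proposition~\ref{prop:dim}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:codes}}\label{pf:codes}
\begin{proof}
Let $G$ be an abelian group of order $d$, and let $q$ be a prime. Suppose that there are multisets $L_1,\dots,L_M$ in $G$, each of size at most $q$, with the following property. For each $z\in\{0,1\}^M$, there is a function $c_z:G\to\mathbb F_q$ such that, for all $i$ and all $g\in G$,
\begin{equation}\label{eq:code}
\sum_{a\in L_i}c_z(g+a)=0\iff z_i=0.
\end{equation}

Draw an index $i$, an element $g\in G$ and a sign $Y$ uniformly and independently. Put $X=\frac{\sqrt d}q\sum_{a\in L_i}e_{g+a}$, where the $e_a$ are the standard basis vectors. This distribution is invariant, and Cauchy--Schwarz gives $\E\ip vX^2\le\|v\|^2$. Take the head
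\[
F(h,y)=\tfrac12-y\min\big(\operatorname{dist}(h,q^{-1}\mathbb Z),\,q^{-2}\big).
\]
Every hypothesis has risk $1/2$.

Let $\xi_i$ be the sum of the labels of the examples with index $i$. By \eqref{eq:code}, the index is determined by $X$. The algorithm sets $z_i=\mathbf 1\{\xi_i>0\}$ and $w_a=c_z(a)/(q\sqrt d)$, reading $c_z(a)$ in $\{0,\dots,q-1\}$. Then $\|w\|\le1$. By \eqref{eq:code}, every translate of an example with index $i$ and label $y$ has loss $1/2-yz_i/q^2$. Thus $\gen=M\,\E|\xi_1|/(2mq^2)$.

With $\lambda=m/M$, we have $\E\xi_1^2=\lambda$ and $\E\xi_1^4\le\lambda+3\lambda^2$. H\"older's inequality gives $\E|\xi_1|\ge\frac12\min(\lambda,\sqrt\lambda)$. Hence
\begin{equation}\label{eq:codegap}
\gen\ge\frac1{4q^2}\min\big(1,\sqrt{M/m}\big).
\end{equation}

(a) We use Reed--Muller codes. Fix an integer $t\ge\max(2,5/\eta)$ and let $G=\mathbb F_q^t$, so $d=q^t$. The homogeneous polynomials of degree $q-1$ form a space of functions of dimension $M=\binom{q+t-2}{t-1}\ge q^{t-1}/(t-1)!$. So there are points $v_1,\dots,v_M$ at which their values can be prescribed freely. Choose $c_z$ in this space with $c_z(v_i)=z_i$, and let $L_i=\mathbb F_qv_i$.

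The power sum $\sum_{\lambda\in\mathbb F_q}\lambda^j$ vanishes for $0\le j<q-1$ and equals $-1$ for $j=q-1$. Therefore $\sum_\lambda c_z(g+\lambda v_i)=-c_z(v_i)$, which gives \eqref{eq:code}. For $m\ge d\ge M$, the bound \eqref{eq:codegap} is at least $c_\eta\sqrt{d^{1-5/t}/m}$.

(b) We use Efremenko's matching vector codes \cite{Efr}. Let $G=\mathbb Z_6^t$ and $q=7$. By Grolmusz's theorem \cite{Gro}, for large $t$ there are $M\ge\exp(c\log^2t/\log\log t)$ pairs $u_i,v_i\in G$ such that $\ip{u_j}{v_i}\equiv0\pmod6$ exactly when $i=j$. The element $3$ has order $6$ in $\mathbb F_7^\times$. Put $c_z(a)=\sum_jz_j3^{\ip{u_j}a}$, and let $L_i$ be the multiset $\{\lambda v_i:\lambda\in\mathbb Z_6\}$. Summing geometric series gives
\[
\sum_{\lambda\in\mathbb Z_6}c_z(g+\lambda v_i)=6z_i3^{\ip{u_i}g},
\]
so \eqref{eq:code} holds. For $m\le M$, the bound \eqref{eq:codegap} equals $1/196$. Since $t=\log_6d$, this proves (b).
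\end{proof}

\end{document}
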